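# MINIMAX RATES FOR CONDITIONAL CURVES IN SMOOTH PARAMETRIC FAMILIES: ORDER AND PARITY

Claude

*Autonomous unpublished manuscript*

Given $X=x\in\mathbb R^d$, let a response have density $p_{\theta(x),\eta(x)}$ from a known smooth family that satisfies a constant rank condition. The curve of interest $\theta$ is $\beta$-Hölder. The nuisance curve $\eta$ and the design density, which is bounded away from zero, are only $\alpha$-Hölder, $\alpha\le\beta$. We relate the minimax risk for $\theta$ at a point to one integer of the unconditional family: the least order $q$ of a linear differential operator $\mathcal L$ in $\eta$ with $\partial_\theta p=\mathcal Lp$. The regression rate $n^{-\gamma_0}$, $\gamma_0=\beta/(2\beta+d)$, is attainable if and only if $q\alpha\ge d\gamma_0$. Below this threshold we prove a lower bound with exponent $(q+q^*)\alpha/(d+q^*\alpha/\gamma_0)$, where $q^*=2\lfloor q/2\rfloor$. For real-valued $\eta$ the bound is attained up to a constant if $\alpha\le1$ or $q\le3$, hence always if $d\le8$. Thus odd and even orders obey different laws.

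*AMS 2020 subject classifications.* Primary 62G08; secondary 62C20, 60G55.

*Key words and phrases.* Conditional curves, nuisance function, higher order orthogonality, Poisson process, cumulants, Hellinger distance.

## 1. Introduction.

Since Stone (1980) it has been known that a regression function on $\mathbb R^d$ of Hölder smoothness $\beta$ can be estimated at a point at the rate
$$n^{-\gamma_0},\qquad \gamma_0=\beta/(2\beta+d),$$
and no faster. Falk and Reiss (1992) set out to treat general curves $x\mapsto T(F(\cdot|x))$ by one method. They approximate the responses observed near $x$ by a Poisson sample from $F(\cdot|x)$, after which unconditional theory applies. The error of such an approximation depends on the smoothness of the whole conditional law; see Bugni, Canay and Kim (2026) for recent bounds.

Often, however, the curve of interest is much smoother than the law. A dispersion or a treatment effect may be nearly constant while a baseline oscillates. Does the unconditional model then still determine how hard the conditional problem is, and through which of its features?

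We study this question when $Y$, given $X=x$, has density $p_{\theta(x),\eta(x)}$ from a known smooth family satisfying a constant rank condition. For constant $\theta$ these are the conditionally parametric models of Severini and Wong (1992). The curve $\theta$ has smoothness $\beta$, while $\eta$ and the positive design density have smoothness $\alpha\le\beta$. Let $q\in\{2,3,\dots,\infty\}$ be the least $k$ such that $\partial_\theta p$ is a linear combination of $\eta$-derivatives of $p$ of order at most $k$. Write $k^*=2\lfloor k/2\rfloor$ and put
$$
\gamma=\begin{cases}\gamma_0,& q\alpha\ge d\gamma_0,\\[1mm] \dfrac{(q+q^*)\alpha}{d+q^*\alpha/\gamma_0},& q\alpha<d\gamma_0.\end{cases}\tag{1.1}
$$
We prove that no estimator improves on $n^{-\gamma}$. The rate is always attained in the first case of (1.1). In the second case it is attained if $\eta$ is real-valued and either $\alpha\le1$ or $q\le3$. Every order $q$ occurs. For instance, the normal variance has order 2, the effect in a probit matched pair generically has order 3, and the scale of a Student law has order $\infty$.

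The exponent for $q=2$ is known in particular models. The influence of a rough mean on variance estimation was studied by Hall and Carroll (1989) and Wang, Brown, Cai and Levine (2008). Shen, Gao, Witten and Han (2020) found this exponent for univariate random designs, and Kennedy, Balakrishnan, Robins and Wasserman (2024) found it for treatment effects. For rough design densities in these two problems, see Aronow and Lopatto (2026), Dobriban, Mukherjee, Robins and Wang (2026) and Hou and Li (2026).

Estimating equations that are insensitive to a nuisance to high order appear in Small and McLeish (1989), Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024, 2026). They give sufficient conditions for the nuisance to be negligible. We are not aware of earlier minimax rates below the threshold for $3\le q<\infty$, or of the role of parity.

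Our main new tool is a pair of priors on nuisance curves with prescribed differences of cumulants, which for odd $q$ couple many spatial scales. Moment matching and the use of sparse design clusters follow Wang, Brown, Cai and Levine (2008), Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Shen, Gao, Witten and Han (2020). The estimator combines a new kernel with three known devices: close pairs, as in the last-named paper; Taylor expansions evaluated at independent copies [Nemirovski (2000)]; and twicing kernels [Newey, Hsieh and Robins (2004)].

Section 2 gives the model and the main theorem. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats several nuisance curves, and Section 6 contains examples.

## 2. The order of a model.

Let $p_\omega$, $\omega=(\theta,\eta)\in\mathbb R\times\mathbb R^m$, be positive probability densities with respect to a probability measure $\mu$. They are defined near a parameter value which we take as the origin. Put
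$$O_k(\omega)=\operatorname{span}\{\partial_\eta^\kappa p_\omega:0\le|\kappa|\le k\},\qquad q=\inf\{k:\partial_\theta p_0\in O_k(0)\}.$$
We call $q$ the *order* of the model. Two conditions are assumed throughout.

**(2.1)** The map $\omega\mapsto p_\omega$ is $C^\infty$ into $L^4(\mu)$, the integral $\int p_\omega^{-2}d\mu$ is bounded, and the $m+1$ first partial derivatives are linearly independent at $0$.

**(2.2)** For every finite $k\le q$, the dimensions of $O_k(\omega)$ and $O_k(\omega)+\mathbb R\,\partial_\theta p_\omega$ are constant near $0$.

Derivatives of $p_\omega$ integrate to zero, so (2.1) implies $q\ge2$.

Let $\|\cdot\|_\alpha$ be the usual Hölder norm, formed with the derivatives of order less than $\alpha$. Fix $0<\alpha<\infty$, $\alpha\le\beta\le\infty$, $L\ge1$ and $r>0$. We observe $n$ independent copies of $(X,Y)$. Here $X$ has a density $g$ on $[-1/2,1/2]^d$, the conditional density of $Y$ is $p_{\omega(x)}$ with $\omega(x)=(\theta(x),\eta(x))$, and
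$$g\ge1/L,\qquad \|g\|_\alpha,\ \|\eta\|_\alpha,\ \|\theta\|_\beta\le L,\qquad \sup_x|\omega(x)|\le r.\tag{2.3}$$
For $\beta=\infty$ the condition on $\theta$ means that $\theta$ is constant, and we put $1/\beta=0$ and $\gamma_0=1/2$. The minimax risk is
$$R_n=\inf_{\hat\theta}\ \sup_{(2.3)}\ E|\hat\theta-\theta(0)|.$$

**THEOREM 1.** *Assume (2.1) and (2.2), and let $r$ be sufficiently small.*

(i) *For every $m$, $R_n=O(n^{-\gamma_0})$ if and only if $q\alpha\ge d\gamma_0$. In that case $R_n\asymp n^{-\gamma_0}$.*

(ii) *Let $m=1$ and $q\alpha<d\gamma_0$. If $\alpha\le1$ or $q\le3$, then*
$$R_n\asymp n^{-(q+q^*)\alpha/(d+q^*\alpha/\gamma_0)}.$$

Parity enters for the following reason. Two nearby observations with nuisance errors $s$ and $s'$ can be combined so that the leading bias is $(s-s')^q$. For odd $q$ this combination is antisymmetric, and the information about $\theta$ cancels too. One is left with $(s-s')^{q-1}(s+s')$. The lower bound shows that no use of larger groups of observations avoids this loss.

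**REMARKS.** (i) For $m=1$ the only case left out is $q\ge4$ with $1<\alpha<d\gamma_0/q$. It requires $d>2q\ge8$.

(ii) Ranks can be read from Gram determinants. Hence, in a real analytic family on a connected parameter set, (2.2) holds with one and the same $q$ outside a Lebesgue null set. The order is unchanged by a reparametrization $\eta\mapsto\eta'(\theta,\eta)$.

Both proofs use the scales
$$\varepsilon=n^{-\gamma},\qquad b=n^{-1/d},\qquad \delta=b^\alpha,\qquad \varrho^d=n^{\gamma/\gamma_0-1},\qquad \tau=\varrho^\alpha.\tag{2.4}$$
Here $b$ is the typical spacing of the design and $\varrho b$ is the distance within the informative pairs. Direct calculation gives
$$\delta\le\tau\le1,\qquad n\varepsilon^{2+d/\beta}\varrho^d=1,\qquad \delta^q\tau^{q^*}=\varepsilon\ \text{ if }q\alpha<d\gamma_0.\tag{2.5}$$
Since $\gamma<\gamma_0$ exactly when $q\alpha<d\gamma_0$, Theorem 1 follows from Theorems 2 and 3 below.

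## 3. Indistinguishable nuisance fields.

**THEOREM 2.** *Assume (2.1) and (2.2). For all $m,d,\alpha,\beta,L,r$ as above, there is $c>0$ such that $R_n\ge cn^{-\gamma}$ for large $n$. This remains true if $X$ is known to be uniformly distributed.*

The equation $\partial_\theta p=\mathcal Lp$ says that a change of $\theta$ acts like a noise added to $\eta$, independently at different points. This noise is not smooth, and in general its "law" is not positive. Lemma 1 deals with smoothness, Lemma 2 describes the noise, and Lemmas 3 and 4 deal with positivity.

In these lemmas $q<\infty$, and $J\ge2$ is a fixed integer with $J\alpha\ge d$. The small number $\delta$ and $\varrho=2^{-T}$, with an integer $T\ge12$, are free parameters, and $\tau=\varrho^\alpha$. Constants do not depend on them.

Call a function $t$ on $(\mathbb R^d)^k$ *local of size $A$* if
$$t=\sum_{v\in\mathbb Z^d}\sum_{l\ge1}a_{vl}\,z_{vl1}\otimes\dots\otimes z_{vlk},\qquad \sup_v\sum_l|a_{vl}|\le A,$$
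where $\|z_{vli}\|_\alpha\le1$ and $z_{vli}$ vanishes outside the ball of radius $R$ about $v$. The range $R$ will always be bounded by a constant, so that $|t|\le CA$.

We shall use the following *product rule*. Multiply a bounded number of local functions, each evaluated at some of $x_1,\dots,x_k$, with repetitions allowed. Suppose that every variable occurs and that the product is connected, meaning that the factors cannot be divided into two groups with no variable in common. Then the product is local, of size at most $C$ times the product of the sizes. Indeed, $\|zz'\|_\alpha\le C\|z\|_\alpha\|z'\|_\alpha$, and only sites $v$ at a bounded distance from one another contribute.

**LEMMA 1.** *For every $k\ge1$ there is a symmetric, translation invariant function $M_k$ on $(\mathbb R^d)^k$, local of size $C\tau^{-k^*}$, with $|M_k|\le C$ and $M_k(x,\dots,x)=1$. Moreover,*
$$\int M_k(x_{\pi(1)},\dots,x_{\pi(k)})^2\,dx_2\cdots dx_i\le C\varrho^d\tag{3.1}$$
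*for every $i\ge2$ and every surjection $\pi:\{1,\dots,k\}\to\{1,\dots,i\}$.*

A bump of width $\varrho$ around the diagonal gives only the size $C\tau^{-k}$. The gain for odd $k$ is what makes the lower bound sharp.

**PROOF.** Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, $\varphi(x)=1$ for $|x|\le1/2$ and $\varphi(x)=0$ for $|x|\ge1$. Put
$$\varphi_a(x)=\varphi(2^ax),\qquad G_a=\varphi_a^2,\qquad A_a=G_a-G_{a-1}.$$
Take $M_1=1$ and $M_2=G_T(x_1-x_2)$. With $a_0=\lfloor2T/3\rfloor$ and $c_a=\lfloor3(T-a)/2\rfloor$, define
$$
\begin{aligned}
M_3={}&\varphi_{a_0}(x_1-x_2)\,\varphi_{a_0}(x_2-x_3)\,\varphi_{a_0}(x_3-x_1)\\
&+\frac12\sum_{\rm cyc}\ \sum_{a=a_0+1}^{T}A_a(x_1-x_2)\,G_{c_a}(x_1-x_3),
\end{aligned}
$$
where the outer sum runs over the three cyclic permutations of the variables. The $A_a$ are supported in dyadic annuli. Hence $M_3$ is bounded and equals 1 on the diagonal.

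For $a>a_0$ we have $c_a\le a-2$, so $G_{c_a}=1$ on the support of $A_a$. If two arguments equal $x$ and the third equals $x'$, it follows that
$$M_3=\Big(G_{a_0}+\sum_{a=a_0+1}^TA_a\Big)(x-x')=G_T(x-x').$$
This proves (3.1) for $i=2$. For $i=3$, the first term of $M_3$ has $L^2$ norm $O(2^{-a_0d})$. The terms with index $a$ have norm
$$O(2^{-(a+c_a)d/2})=O(\varrho^{d/2}2^{-(T-a)d/4}).$$
These norms add up to $O(\varrho^{d/2})$.

To bound the sizes, expand each term, as a function of the differences $x_i-x_1$, in a Fourier series on a fixed large cube. Localize by a smooth partition of unity in $x_1$ and by cutoffs in the other variables. The Hölder norm of $e^{\mathrm i\xi\cdot x}$ is $O((1+|\xi|)^\alpha)$, and the Fourier coefficients decay rapidly on the scales of the bumps. Thus $M_2$ has size $C2^{2T\alpha}$, and the first term of $M_3$ has size $C2^{3a_0\alpha}\le C\tau^{-2}$. In a term with index $a$, two variables have frequencies of order $2^a$ and one has frequency of order $2^{c_a}$. Its size is
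$$C2^{(2a+c_a)\alpha}\le C\tau^{-2}2^{-(T-a)\alpha/2}.$$
So $M_3$ has size $C\tau^{-2}$.

For $k\ge4$ put $M_k=M_{k-2}(x_1,\dots,x_{k-2})\,M_3(x_1,x_{k-1},x_k)$. The product rule gives the size. In (3.1) at least one of the two factors involves two different variables. The other factor is bounded and confines the remaining variables to a bounded set, so (3.1) follows by induction. Finally, symmetrization preserves all the properties. □

A *formal random vector* is a linear functional $E$ on polynomials with $E1=1$; positivity is not required. It may be specified by arbitrary real cumulants. Algebraic identities between moments and cumulants remain valid. Let $Q_j$ be the Taylor polynomial of degree $J-1$ at the origin of
$$(z_1,\dots,z_j)\mapsto p_{0,z_1}\otimes\dots\otimes p_{0,z_j}\in L^4(\mu^j).$$
The norms of its coefficients add up to at most $C^j$.

**LEMMA 2.** *There are polynomials $w_\kappa(\Delta,z)$, $\kappa\in\mathbb N_0^m\setminus\{0\}$, of degree less than $J$, in which $\Delta^l$ occurs only if*
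$$l\ge1\quad\text{and}\quad|\kappa|\le l(q-1)+1,\tag{3.2}$$
*with the following property. If $|\Delta_i|\le\delta^q$, $|z_i|\le C\delta$, and $W_1^\circ,\dots,W_j^\circ$ are independent formal vectors with cumulants $w_\kappa(\Delta_i,z_i)$, then*
$$\Big\|\bigotimes_{i=1}^jp_{\Delta_i,z_i}-EQ_j(z+W^\circ)\Big\|_4\le C^j\delta^J.$$

**PROOF.** By (2.2), $\partial_\theta p=\mathcal L_\theta p$ near the origin, where $\mathcal L_\theta=\sum_{|\kappa|\le q}c_\kappa(\theta,\eta)\partial_\eta^\kappa$ has smooth coefficients. Integration against $\mu$ shows that $c_0=0$.

Pass to formal power series in $(\Delta,z)$. Let $U=\sum_l\Delta^lU_l$ solve $\partial_\Delta U=\mathcal L_\Delta U$ with $U_0=I$. Then $p_{\Delta,z}=Up_{0,z}$ and $U1=1$, and $U_l$ is a differential operator in $z$ of order at most $ql$. Write
$$Ue^{\lambda\cdot z}=e^{S},\qquad S=\sum_{l\ge0}\Delta^lS_l=\lambda\cdot z+\sum_{\kappa\ne0}w_\kappa(\Delta,z)\frac{\lambda^\kappa}{\kappa!}.$$
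This says that $UQ(z)=EQ(z+W^\circ)$ for polynomials $Q$.

The right side of $\partial_\Delta S=e^{-S}\mathcal L_\Delta e^S$ is a linear combination of products of at most $q$ derivatives of $S$. By induction, the degree of $S_l$ in $\lambda$ is at most $(l-1)(q-1)+q=l(q-1)+1$. This is (3.2).

Give each $\Delta_i$ weight $q$ and each coordinate of $z_i$ weight 1. The operator $U$ does not lower weights. Hence the Taylor series of $\bigotimes_ip_{\Delta_i,z_i}$ agrees with $EQ_j(z+W^\circ)$ up to terms of weight at least $J$. This remains so when we delete all terms of weight at least $J$ from the $w_\kappa$. After the deletion, $EQ_j(z+W^\circ)$ is a polynomial of bounded degree whose coefficient norms add up to at most $C^j$. Taylor's formula completes the proof. □

A *shape measure* is a family $\Lambda=(\Lambda_v)_{v\in\mathbb Z^d}$ of discrete signed measures. The measure $\Lambda_v$ lives on functions $z:\mathbb R^d\to\mathbb R^m$ with $\|z\|_\alpha\le\delta$ that vanish outside the ball of radius $R$ about $v$. Let $\|\Lambda\|$ be the supremum of the total variations of the $\Lambda_v$, and put
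$$\Lambda^{(k)}=\sum_v\int z^{\otimes k}\,d\Lambda_v(z).$$
This is a symmetric function of $k$ pairs (point, component). It is local of size $\|\Lambda\|\delta^k$, in the sense that each of its $m^k$ components is.

**LEMMA 3.** *Let $t_k$, $1\le k<J$, be symmetric and local of size $A\delta^k$. Then there is a shape measure $\nu$ with $\|\nu\|\le CA$ and $\nu^{(k)}=t_k$ for $1\le k<J$.*

**PROOF.** By polarization, a symmetrized product of $k$ functions of norm at most $\delta$ is a bounded linear combination of powers $z^{\otimes k}$ with $\|z\|_\alpha\le\delta$. Since Vandermonde matrices are invertible, there are numbers $e_{kl}$ with
$$\sum_{l=1}^{J-1}e_{kl}(l/J)^i=1\{i=k\},\qquad1\le i<J.$$
Represent each power $z^{\otimes k}$ by masses $e_{kl}$ at the shapes $lz/J$, and add up. □

Suppose now that $\Lambda\ge0$ and $\|\Lambda\|\le1$. Complete each $\Lambda_v$ to a probability measure by a mass at the zero function. By Carathéodory's theorem there is a bounded variable with values in $\mathbb N_0$ whose first $J^2$ moments are those of the Poisson law with mean 1. Independently at each site, draw this number of independent shapes from $\Lambda_v$, and let $Z_\Lambda$ be the sum of all the shapes. Then $\|Z_\Lambda\|_\alpha\le C\delta$. As for a compound Poisson sum, the $k$th cumulant of $Z_\Lambda$ is $\Lambda^{(k)}$ for $k\le J^2$.

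Given a function $\Delta$ and a random field $Z$, define a formal field $W$ by the conditional cumulants
$$\operatorname{cum}\big(W_{\iota_1}(x_1),\dots,W_{\iota_k}(x_k)\mid Z\big)=M_k(x_1,\dots,x_k)\,\frac1k\sum_{i=1}^kw_\kappa(\Delta(x_i),Z(x_i)),\tag{3.3}$$
where $\kappa$ counts the components $\iota_1,\dots,\iota_k$. Moments of $Z+W$ are computed first given $Z$ and then averaged over $Z$.

**LEMMA 4.** *There is $c_0\in(0,1]$ with the following property. If $\|\Delta\|_\alpha\le c_0\delta^q\tau^{q^*}$ and $\delta$ is small, then there are two fields $Z^0$ and $Z^1$ of the form $Z_\Lambda$, with bounded range, such that all joint moments of order less than $J$ of $Z^0$ and of $Z^1+W$ agree up to $O(\delta^J)$, uniformly in the points. Here $W$ is formed with $Z=Z^1$.*

**PROOF.** If $k\le l(q-1)+1$ and $l\ge1$, then $k\le lq$ and $k^*\le lq^*$. For odd $q$ the second inequality holds because $l(q-1)$ is even. By Lemma 1 and (3.2), every factor $\Delta(x_i)^lM_k$ in (3.3) therefore has size at most
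$$Cc_0^l\,\delta^{lq}\tau^{lq^*-k^*}\le Cc_0\delta^k.\tag{3.4}$$

For $k<J$ let $t_k(\Lambda)$ be the $k$th cumulant of $Z_\Lambda+W$ minus that of $Z_\Lambda$. We expand it by two classical formulas. First, a cumulant is the sum, over the partitions of its arguments, of the joint cumulants of the conditional cumulants of the blocks [Brillinger (1969)]. Second, a joint cumulant of monomials in $Z$ is a sum of connected products of cumulants of $Z$ [Leonov and Shiryaev (1959)]. A monomial that does not contain $Z$ contributes only to the partition with one block. Thus
$$t_k(\Lambda)=t_k(0)+t_k'(\Lambda),$$
where $t_k(0)$ is (3.3) with $Z=0$ and has size $Cc_0\delta^k$.

The remainder $t_k'(\Lambda)$ is a finite sum of connected products of factors $\Delta^lM_i$ and of cumulants $\Lambda^{(i)}$, $i\le J^2$. In each product the orders $i$ add up to at least $k+1$: the $k$ arguments are used once each, and at least one further copy of $Z$ comes from some $w_\kappa$. Change one factor at a time and apply (3.4) and the product rule. For nonnegative $\Lambda,\tilde\Lambda$ of norm at most 1, we get that
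$$t_k(\Lambda)-t_k(\tilde\Lambda)\ \text{ is local of size }\ C\delta^{k+1}\|\Lambda-\tilde\Lambda\|.\tag{3.5}$$

Put $\Lambda_0=0$. By Lemma 3 choose $\nu_1$ with $\nu_1^{(k)}=t_k(0)$ for $k<J$, and take $c_0$ so small that $\|\nu_1\|\le1/4$. Then define recursively
$$\Lambda_i=\Lambda_{i-1}+|\nu_i|,\qquad \nu_{i+1}^{(k)}=t_k(\Lambda_i)-t_k(\Lambda_{i-1}),\quad k<J.$$
By (3.5) and Lemma 3, $\|\nu_{i+1}\|\le C\delta^i$. We make only $J$ steps, so the range stays bounded.

The measures $\Lambda^1=\Lambda_J$ and $\Lambda^0=\Lambda_J+\nu_1+\dots+\nu_J$ are nonnegative, with norm at most 1 for small $\delta$. Let $Z^1$ and $Z^0$ be their fields. The $k$th cumulant of $Z^0$ exceeds that of $Z^1$ by
$$t_k(\Lambda_{J-1})=t_k(\Lambda^1)+O(\delta^J).$$
The assertion about moments follows. □

We can now prove the lower bound. As in Falk and Reiss (1992), $H$ denotes the Hellinger distance.

**PROOF OF THEOREM 2.** Let $X$ be uniform and put $\varepsilon_1=c_1n^{-\gamma}$. Let $\Delta$ be a smooth bump of width $h=C\varepsilon_1^{1/\beta}$ with $\Delta(0)=\sup|\Delta|=\varepsilon_1$ and $\|\Delta\|_\beta\le L$. For $\beta=\infty$ take $\Delta\equiv\varepsilon_1$ and $h=1$. It suffices to find two priors, one with $\theta=0$ and one with $\theta=\Delta$, under which the laws of the sample satisfy $H\le1/2$. The two-point inequality then gives $R_n\ge\varepsilon_1/4$. We shall use the bound
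$$H^2(f_0,f_1)\le\int\frac{(f_1-f_0)^2}{f_0}\le\|f_1-f_0\|_4^2\,\|1/f_0\|_2.\tag{3.6}$$

If $q\alpha\ge d\gamma_0$, take $\eta=0$ under both priors. Then $H^2\le Cnh^d\varepsilon_1^2\le Cc_1^2$, which is small.

Let $q\alpha<d\gamma_0$. We modify (2.4) by constants: put $b=(c_2/n)^{1/d}$ and $\delta=c_3b^\alpha$, and round $\varrho$ to a power of 2. Measure $x$ in units of $b$, so that the design has intensity $c_2$. In these units $\|\Delta\|_\alpha\le C\varepsilon_1$, because $b/h\to0$. By (2.5), Lemma 4 applies if $c_1$ is small enough, given $c_2$ and $c_3$. Our priors are
$$(\theta,\eta)=(0,Z^0)\qquad\text{and}\qquad(\theta,\eta)=(\Delta,Z^1).$$
In the original units the fields have Hölder norm at most $Cc_3$. So (2.3) holds for small $c_3$ and large $n$.

Join two design points if their distance is at most $2R$. The shapes of one site reach at most one connected component. Given the design, the responses in different components are therefore independent under both priors. Consider a component $x_1,\dots,x_j$, and let $f_0,f_1$ be the two joint densities of its responses. By Lemmas 2 and 4, up to errors $C^j\delta^J$ in $L^4$,
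$$f_0=EQ_j(Z^0)=EQ_j(Z^1+W),\qquad f_1=EQ_j(Z^1+W^\circ),$$
where the fields are evaluated at $x_1,\dots,x_j$.

The conditional cumulants of $W$ and $W^\circ$ are bounded, and they coincide when all the points in (3.3) are equal. Otherwise those of $W^\circ$ vanish, while $|w_\kappa|\le C|\Delta|$. Also $\|1/f_0\|_2\le C^j$, by Jensen's inequality and (2.1). Hence (3.6) and the Cauchy–Schwarz inequality give
$$H^2(f_0,f_1)\le C_1^j\Big\{\delta^{2J}+\sum_{k<J}\ {\sum}'\Delta(x_{l_1})^2M_k(x_{l_1},\dots,x_{l_k})^2\Big\}.\tag{3.7}$$
Here $\sum'$ runs over the nonconstant tuples in $\{1,\dots,j\}^k$. The constant $C_1$ does not depend on $c_1,c_2,c_3\le1$.

It remains to average over the design. Fix the positions of $i\le J$ design points. If their components contain at least $l$ further points, then some $l$ further points form a forest rooted at the fixed ones. There are $i(i+l)^{l-1}$ such forests on a given set of labels. So this event has probability at most
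$$\binom nl\,i(i+l)^{l-1}(Cc_2/n)^l\le e^{i}(Cec_2)^l.$$
For small $c_2$, the factor $C_1^j$ in (3.7) thus has bounded conditional expectation.

Squared Hellinger distances are subadditive over independent components. Sum (3.7) over the components, condition on the distinct points of each tuple, and use (3.1). For the whole sample we obtain
$$H^2\le C\big(n\delta^{2J}+nh^d\varepsilon_1^2\varrho^d\big)\le C(n^{-1}+c_1^2),$$
by $J\alpha\ge d$ and (2.5). A small $c_1$ completes the proof. □

## 4. Estimation from close pairs of Poisson points.

**THEOREM 3.** *Assume (2.1) and (2.2), and let $r$ be sufficiently small. Then $R_n=O(n^{-\gamma})$ in each of the following cases:*

(i) *$q\alpha\ge d\gamma_0$, with $m$ arbitrary;*

(ii) *$q\alpha<d\gamma_0$, $m=1$, and $\alpha\le1$ or $q\le3$.*

We first solve an unconditional problem with two observations. Let $\mathcal U$ be a finite-dimensional space of bounded functions of $y$ that contains the constants. A *pair kernel* is a smooth map $(\omega,\omega')\mapsto\Psi_{\omega,\omega'}\in\mathcal U\otimes\mathcal U$, defined near the origin, whose mean
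$$A(\sigma,s,\sigma',s')=\int\Psi_{\omega,\omega'}\;p_{\omega+(\sigma,s)}\otimes p_{\omega'+(\sigma',s')}\,d\mu^2$$
satisfies $(\partial_\sigma+\partial_{\sigma'})A(0)=1$ for all $\omega,\omega'$. Its *bias function* is
$$F_{\omega,\omega'}(s,s')=A(0,s,0,s').$$
From now on $S=|s|+|s'|$.

**LEMMA 5.** (i) *For every finite $k$ with $1\le k\le q$ there is a pair kernel with $|F|\le CS^k$.*

(ii) *If $m=1$ and $q<\infty$, there is a pair kernel with*
$$|F|\le C\big(|s-s'|^{q^*}S^{q-q^*}+S^{2q}\big).\tag{4.1}$$

**PROOF.** Bounded functions separate the points of $L^1(\mu)$. Choose $\mathcal U$ to separate the points of $O_k(0)+\mathbb R\,\partial_\theta p_0$, with $k=q$ in (ii). By (2.2), bases made of partial derivatives remain bases nearby. They have dual systems in $\mathcal U$ that depend smoothly on $\omega$.

(i) Take $\psi_\omega\in\mathcal U$ that annihilates $O_{k-1}(\omega)$ and satisfies $\int\psi_\omega\,\partial_\theta p_\omega\,d\mu=1$. Put $\Psi=\psi_\omega\otimes1$.

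(ii) The functions $p,\partial_\eta p,\dots,\partial_\eta^qp$ are linearly independent. Otherwise (2.2) would give $O_k=O_{k-1}$ on a neighborhood for some $k\le q$. Differentiation would then give $O_q=O_{k-1}$, contrary to the definition of $q$. So there are $u_{i,\omega}\in\mathcal U$, with $u_{0,\omega}=1$, such that
$$\int u_{i,\omega}\,p_{\omega+(0,s)}\,d\mu=s^i+O(|s|^{q+1}),\qquad0\le i\le q.$$
The number $\lambda(\omega)=\int u_{q,\omega}\,\partial_\theta p_\omega\,d\mu$ is nonzero, because $\partial_\theta p\in O_q\setminus O_{q-1}$.

Start from the polynomial $(s-s')^{q^*}(s+s')^{q-q^*}$ and replace each monomial $s^is'^j$ by $u_{i,\omega}\otimes u_{j,\omega'}$. The coefficients of $s^q$ and $s'^q$ both equal 1. Products with $i,j\ge1$ do not contribute to the first derivatives of $A$ at $0$. Hence
$$(\partial_\sigma+\partial_{\sigma'})A(0)=\lambda(\omega)+\lambda(\omega')\ne0.$$

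Now treat the homogeneous Taylor terms $F_k$ of $F$ in turn, for $k=q+1,\dots,2q-1$. The polynomial $x^{k-q}$ is invertible modulo $(x-1)^{2q-k}$. So there are unique numbers $b_i$, linear in $F_k$, such that
$$F_k-\sum_{i=k-q}^{q-1}b_is^is'^{k-i}\quad\text{is divisible by}\quad(s-s')^{2q-k}.$$
Subtract $\sum_ib_i\,u_{i,\omega}\otimes u_{k-i,\omega'}$ from the kernel. Both indices lie between $k-q\ge1$ and $q$. The subtraction therefore makes exactly this change in degree $k$. It affects neither the lower degrees nor the first derivatives of $A$.

After these steps,
$$|F_k|\le C|s-s'|^{2q-k}(S^2)^{k-q}\le C\big(|s-s'|^q+S^{2q}\big),\qquad q<k<2q.$$
This yields (4.1). Finally, divide the kernel by $\lambda(\omega)+\lambda(\omega')$. □

We return to the conditional problem, with the scales (2.4). Put $h=\varepsilon^{1/\beta}/4$ and $I_h=[-h,h]^d$. By (2.5), $b/h$ is bounded by a negative power of $n$.

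Let $K$ be a smooth, even kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $K_a=a^{-d}K(\cdot/a)$ and $\tilde K=2K-K*K$. Write $\|v\|_{\alpha,b}$ for the Hölder norm of $v$ on $I_h$ when $x$ is measured in units of $b$.

By (2.1) there is a bounded function $u$ of $y$, with values in $\mathbb R^{m+2}$ and first component 1, such that
$$(g,\omega)\mapsto z=g\int u\,p_\omega\,d\mu$$
is a diffeomorphism for $g>0$ and $\omega$ near 0. Denote its inverse by $(g[z],\theta[z],\eta[z])$. The curve $z(x)$ that corresponds to $(g(x),\omega(x))$ has bounded $\alpha$-Hölder norm. Put
$$\bar z=K_b*z,\qquad \bar g=g[\bar z],\qquad \bar\eta=\eta[\bar z],\qquad e=\eta-\bar\eta,\qquad G=g/\bar g.$$
The standard bias bound, applied to $z$ and its derivatives, gives $\|z-\bar z\|_{\alpha,b}\le C\delta$. Hence
$$\|e\|_{\alpha,b}+\|G-1\|_{\alpha,b}\le C\delta.\tag{4.2}$$

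Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, or of constants if $\beta=\infty$. Let $(\pi_i)$ be an orthonormal basis of $\mathcal P$ for a smooth weight $\chi\ge0$ supported in $[-1/2,1/2]^d$, and put $\chi_i(x)=h^{-d}(\chi\pi_i)(x/h)$. For $t\in\mathcal P$ write $D(t)=\sup_{I_h}|\theta-t|$ and $\bar\omega=(t,\bar\eta)$, and define
$$B_i(t)=\iint\chi_i(x)\,\tilde K_{\varrho b}(x-x')\,G(x)G(x')\,F_{\bar\omega(x),\bar\omega(x')}(e(x),e(x'))\,dx\,dx'.$$

**LEMMA 6.** *Let $\varepsilon'\ge\varepsilon$ be bounded by a negative power of $n$. Suppose that for some pair kernel*
$$|B_i(t)|\le C(\varepsilon'+\delta D(t))$$
*for all $i$, uniformly over (2.3) and over $t\in\mathcal P$ with $D(t)$ small. Then $R_n=O(\varepsilon')$.*

**PROOF.** Take a Poisson number of the observations, with mean $n/2$, and split them at random into a fixed number of groups. Apart from an event of exponentially small probability, this produces independent Poisson processes. Replacing $n$ by a constant multiple, we may assume that each has intensity $n\,g(x)p_{\omega(x)}(y)$. The final estimator is truncated to $[-r,r]$, so events of probability $O(\varepsilon')$ can be ignored.

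From one process form a histogram estimator $\hat z$ of $z$, with cells of side about $n^{-1/(2d)}$. Let $t_0$ be the constant $\theta[\hat z(0)]$. By Bernstein's inequality there is $c>0$ such that, with probability $1-O(1/n)$,
$$\sup_{I_h}|\hat z-\bar z|\le n^{-c},\qquad D(t_0)\le n^{-c}.$$
We condition on such a pilot. We also take $c$ so small that $\delta$, $b/h$ and $\sqrt{\varepsilon'}$ are at most $n^{-c}$.

*One step.* Let $t\in\mathcal P$ with $D=D(t)\le n^{-c}$. Consider the $\mathcal U\otimes\mathcal U$-valued function
$$\Gamma_{x,x'}(z,z')=\frac{\Psi_{(t(x),\eta[z]),\,(t(x'),\eta[z'])}}{g[z]\,g[z']}.$$
After a smooth cutoff away from the relevant values, it is defined everywhere and has bounded derivatives in $(z,z')$.

From fresh processes $N_1,\dots,N_\ell$, where $\ell\ge1/c$, form
$$z_l(x)=n^{-1}\int K_b(x-x'')\,u(y)\,N_l(dx'',dy).$$
These are independent and unbiased for $\bar z(x)$. Their second moments are bounded, since $nb^d=1$. With $V_l=\big((z_l-\hat z)(x),(z_l-\hat z)(x')\big)$, put
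$$\hat\Gamma_{x,x'}=\sum_{k=0}^{\ell}\frac1{k!}\,\Gamma^{(k)}_{x,x'}(\hat z(x),\hat z(x'))[V_1,\dots,V_k].$$
Independence and Taylor's formula give
$$E\hat\Gamma_{x,x'}=\Gamma_{x,x'}(\bar z(x),\bar z(x'))+O(1/n),\qquad E\sup_{y,y'}|\hat\Gamma_{x,x'}|^2\le C.$$
With two further processes $N$ and $N'$, define
$$T_i=n^{-2}\iint\chi_i(x)\,\tilde K_{\varrho b}(x-x')\,\hat\Gamma_{x,x'}(y,y')\,N(dx,dy)\,N'(dx',dy').$$

*Variance.* Split $T_i$ according to the cube of side $b$ that contains $x$. There are $O(nh^d)$ terms, and each is independent of all but a bounded number of the others. The number of pairs in one term has second moment $O(\varrho^d)$. Given $N$ and $N'$, each pair contributes $O((nh^d\varrho^d)^{-1})$ in $L^2$. Therefore
$$\operatorname{Var}T_i\le C(nh^d\varrho^d)^{-1}\le C\varepsilon^2.\tag{4.3}$$

*Mean.* Put $\sigma=(\theta-t)(x)$ and $\sigma'=(\theta-t)(x')$. On $I_h$ the function $\theta-t$ is within $O(\varepsilon)$ of a member of $\mathcal P$. So $|\sigma-\sigma'|\le C(\varepsilon+Db/h)$ for $|x-x'|\le2b$. By the normalization of the pair kernel and (4.2),
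$$A(\sigma,e(x),\sigma',e(x'))=\sigma+F(e(x),e(x'))+O\big(\varepsilon+D(D+\delta+b/h)\big).$$
Since $\int\tilde K=1$ and $G=1+O(\delta)$, it follows that
$$ET_i=\int\chi_i\,(\theta-t)\,dx+B_i(t)+O(\varepsilon+n^{-c}D).\tag{4.4}$$

*Iteration.* Put $t^+=t+\sum_iT_i\,\pi_i(\cdot/h)$. The operator $v\mapsto\sum_i\pi_i(\cdot/h)\int\chi_iv$ reproduces $\mathcal P$ and is bounded in the supremum norm on $I_h$. By (4.3), (4.4) and the hypothesis,
$$D(t^+)\le C\big(\varepsilon'+n^{-c}D(t)\big)+\xi,\qquad E\xi^2\le C\varepsilon^2.$$
In particular $D(t^+)\le n^{-c}$ again, except with probability $O(\varepsilon^2n^{2c})=O(\varepsilon)$.

Start from $t_0$ and make $\lceil1/c\rceil$ steps, each with fresh processes. Off the exceptional events, the expected error of the last polynomial is $O(\varepsilon')$. Its truncated value at 0 is the required estimator. □

For $\alpha>1$ we also need the cancellation provided by $\tilde K$.

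**LEMMA 7.** *If $|F|\le CS^q$ and $D(t)$ is small, then for every $\alpha$*
$$B_i(t)=\int\chi_i\,G^2\,F_{\bar\omega,\bar\omega}(e,e)\,dx+O(\delta^q\tau^2).$$

**PROOF.** The curve $v=(\bar\omega,G,e/\delta)$ is bounded in $\|\cdot\|_{\alpha,b}$. We can write $G(x)G(x')F=\delta^q\Phi(v(x),v(x'))$. Since $F$ is smooth and vanishes to order $q$ at $s=s'=0$, we may take $\Phi$ to have a fixed compact support and derivatives of every order bounded uniformly in $\delta$.

By Fourier inversion it suffices to treat $\Phi(v,v')=e^{\mathrm i\xi\cdot v}e^{\mathrm i\xi'\cdot v'}$, with a bound that is polynomial in $\xi,\xi'$. Put $a=\chi_ie^{\mathrm i\xi\cdot v}$ and $a'=e^{\mathrm i\xi'\cdot v}$. As $K$ is even,
$$\int a\,(a'-\tilde K_{\varrho b}*a')=\int(a-K_{\varrho b}*a)(a'-K_{\varrho b}*a')=O\big(h^d\tau^2\|a\|_{\alpha,b}\|a'\|_{\alpha,b}\big).$$
Since $h^d\|\chi_i\|_{\alpha,b}\le C$, this is the required bound. □

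**PROOF OF THEOREM 3.** In case (i) choose a finite $k\le q$ with $k\alpha\ge d\gamma_0$. Lemma 5(i) and (4.2) give $|B_i|\le C\delta^k\le C\varepsilon$.

In case (ii) use the kernel of Lemma 5(ii). If $\alpha\le1$, then $|e(x)-e(x')|\le C\delta\tau$ for $|x-x'|\le2\varrho b$, and (4.1) gives
$$|B_i|\le C(\delta^q\tau^{q^*}+\delta^{2q}).$$
If $q\le3$, then $q^*=2$, and the same bound follows from Lemma 7 and (4.1). By (2.5), $\delta^{2q}\le\delta^q\tau^{q^*}=\varepsilon$.

In both cases Lemma 6 applies with $\varepsilon'=\varepsilon$. □

## 5. Extension to several nuisance curves.

Theorem 2 and the threshold in Theorem 1 hold for every $m$. The exponent (1.1) also remains exact on an interval below the threshold.

**THEOREM 4.** *Assume (2.1) and (2.2), and let $r$ be sufficiently small. Let $m$ be arbitrary, $q\alpha<d\gamma_0$, and $\alpha\le1$ or $q\le3$. Then*
$$R_n=O\big(n^{-\gamma}+n^{-(q+1)\alpha/d}\big).$$
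*In particular, $R_n\asymp n^{-\gamma}$ if in addition $\alpha\ge(1-1/q^*)\,d\gamma_0/(q+1)$.*

The difficulty is that the $\eta$-derivatives may now be linearly dependent, so that not every monomial in $s$ is available.

**PROOF.** Take $\mathcal U$ and $\psi_\omega$ from the proof of Lemma 5(i), with $k=q$. Then
$$\int\psi_\omega\,p_{\omega+(0,s)}\,d\mu=a_\omega(s)+O(|s|^{q+1}),\tag{5.1}$$
where $a_\omega$ is a homogeneous polynomial of degree $q$.

For $1\le i\le q$, map each $u\in\mathcal U$ that annihilates $O_{i-1}(\omega)$ to the Taylor term of degree $i$ of $s\mapsto\int u\,p_{\omega+(0,s)}\,d\mu$. Let $\mathcal G_i(\omega)$ be the image. This linear map has constant rank $\dim O_i-\dim O_{i-1}$. So its Moore–Penrose inverse $P_{i,\omega}$ depends smoothly on $\omega$.

Differentiate (5.1) with respect to the nuisance coordinate of $\omega$, keeping $\omega+(0,s)$ fixed. This shows that $\partial^\kappa a_\omega\in\mathcal G_{q-|\kappa|}(\omega)$ for $|\kappa|<q$. Let $a_{ij}$ be the part of $a_\omega(s+s')$ of degree $i$ in $s$ and degree $j=q-i$ in $s'$. Then
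$$a_{ij}=\sum_{|\kappa|=j}\partial^\kappa a_\omega(s)\frac{s'^\kappa}{\kappa!}=\sum_{|\kappa|=i}\frac{s^\kappa}{\kappa!}\,\partial^\kappa a_\omega(s').$$
The two expressions together show that $a_{ij}\in\mathcal G_i(\omega)\otimes\mathcal G_j(\omega)$ for $i,j\ge1$.

Put $c_{ij}=(-1)^j$ for even $q$ and $c_{ij}=(-1)^j(i-j)/q$ for odd $q$. Then $c_{q0}=c_{0q}=1$, and
$$\sum_{i+j=q}c_{ij}a_{ij}=\begin{cases}a_\omega(s-s'),&q\text{ even},\\ q^{-1}(s+s')\cdot\nabla a_\omega(s-s'),&q\text{ odd}.\end{cases}\tag{5.2}$$
Define the pair kernel
$$\Psi_{\omega,\omega'}=\frac12\Big\{\psi_\omega\otimes1+1\otimes\psi_{\omega'}+\sum_{i+j=q,\ i,j\ge1}c_{ij}\,(P_{i,\omega}\otimes P_{j,\omega'})\,a_{ij}\Big\}.$$
Its bias function vanishes to order $q$ for all $\omega,\omega'$. For $\omega=\omega'$ the leading term is one half of (5.2). Consequently,
$$|F|\le C\big\{|s-s'|^{q^*}S^{q-q^*}+S^q(S+|\omega-\omega'|)\big\}.$$

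If $\alpha\le1$, then $|\bar\omega(x)-\bar\omega(x')|\le C(\delta+D(t))$ for $|x-x'|\le2b$. Hence $|B_i|\le C(\varepsilon+\delta^{q+1}+\delta D(t))$. If $q\le3$, the same bound follows from Lemma 7. Now apply Lemma 6 with $\varepsilon'=\varepsilon+\delta^{q+1}$.

The last condition of the theorem is equivalent to $\gamma\le(q+1)\alpha/d$, so the final assertion follows from Theorem 2. □

## 6. Applications to conditional models.

To apply the theorems, one checks (2.1) and (2.2) and computes $q$. Neither step involves the covariate. The table gives the minimax exponent for $d=1$ and constant $\theta$, near the parameter values specified in the examples.

| Family | Target $\theta$ | $q$ | Exponent |
|---|---|---|---|
| normal | variance | 2 | $\min\{1/2,\ 4\alpha/(1+4\alpha)\}$ |
| probit matched pair | effect | 3 | $\min\{1/2,\ 5\alpha/(1+4\alpha)\}$ |
| beta-binomial, three trials | dispersion | 3 | $\min\{1/2,\ 5\alpha/(1+4\alpha)\}$ |
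| $\propto\exp(\eta y+\theta y^4)$ on $[0,1]$ | coefficient | 4 | $\min\{1/2,\ 8\alpha/(1+8\alpha)\}$ |
| $\propto\exp(\eta y+\theta y^5)$ on $[0,1]$ | coefficient | 5 | $\min\{1/2,\ 9\alpha/(1+8\alpha)\}$ |
| gamma; logit pair; Student | shape; effect; scale | $\infty$ | $1/2$ |

**EXAMPLE 1** (Exponential families). Let $p_\omega\propto\exp\{\eta\cdot A(y)+\theta B(y)\}$ be a minimal family, considered near an interior point of the natural parameter space. Take $\mu$ to be the law at that point. Then (2.1) holds. The space $O_k$ consists of $p_\omega$ times the polynomials in $A$ of degree at most $k$, so (2.2) holds too. Thus $q$ is the least degree of a polynomial $P$ with $B=P(A)$ almost surely, and $q=\infty$ if there is none. The choice $A=y$, $B=y^q$ on $[0,1]$ realizes every finite order. The gamma shape, with $B=\log y$, has infinite order.

**EXAMPLE 2** (Scale curves). Let $Y=\eta(X)+\theta(X)V$, where $V$ is independent of $X$ and has a known law for which (2.1) holds. Normal, Student and logistic laws qualify. Let $\phi$ be the characteristic function of $V$.

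Fourier transformation shows that the $\eta$-derivatives are linearly independent. It also shows that $\partial_\theta p\in O_k$ exactly when $\xi\phi'(\xi)=P(\xi)\phi(\xi)$, $\xi\neq0$, for a polynomial $P$ of degree at most $k$ with $P(0)=0$. In that case $\phi$ is the exponential of a polynomial, so $V$ is normal by the theorem of Marcinkiewicz (1939). Hence $q=2$ for normal errors and $q=\infty$ otherwise. For every nonnormal law of this kind, the scale curve can be estimated at the rate $n^{-\gamma_0}$, however small $\alpha>0$ is. Mackey, Syrgkanis and Zadik (2018) found a similar special role of the normal law in partially linear regression.

**EXAMPLE 3** (Matched pairs). Let $Y=(Y_1,Y_2)$ have independent binary components with success probabilities $a=\Phi(\eta)$ and $\Phi(\eta+\theta)=B(a)$. For the logistic link $\Phi$, Example 1 gives $q=\infty$, because $Y_2$ is not a function of $Y_1+Y_2$.

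In general the law of $Y$ is an affine bijective image of $v=(a,B,aB)$. With primes denoting derivatives in $a$,
$$\det(v',v'',\partial_\theta v)=-2B'\,\partial_\theta B,\qquad \det(v',v'',v''')=3B''^2-2B'B'''.$$
The second determinant is $-2B'^2$ times the Schwarzian derivative of $B$. The normal d.f. has Schwarzian derivative $-1-\eta^2/2$. By the chain rule, both determinants are nonzero for the probit link if $\theta(2\eta+\theta)\ne0$. At such points (2.1) and (2.2) hold and $q=3$. Thus a constant probit effect is estimable at the rate $n^{-1/2}$ exactly when $\alpha\ge d/6$. Otherwise the minimax rate is $n^{-5\alpha/(d+4\alpha)}$, in every dimension.

**EXAMPLE 4** (Overdispersion). The beta-binomial law with three trials, mean success probability $\eta\in(0,1)$ and dispersion $\theta>0$ is an affine bijective image of
$$v=\Big(\eta,\ \frac{\eta(\eta+\theta)}{1+\theta},\ \frac{\eta(\eta+\theta)(\eta+2\theta)}{(1+\theta)(1+2\theta)}\Big).$$
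The first three $\eta$-derivatives of $v$ span $\mathbb R^3$, and
$$\det(\partial_\eta v,\partial_\eta^2v,\partial_\theta v)=\frac{2\theta\eta(1-\eta)(1-2\eta)}{(1+\theta)^3(1+2\theta)^2}.$$
So (2.1) and (2.2) hold with $q=3$ whenever $\eta\ne1/2$.

Two ranges below the threshold are not settled here. One is $q\ge4$ with $\alpha>1$. The other is $m\ge2$ with $\alpha$ below the interval of Theorem 4. Theorem 2 holds in both, but we do not claim that it is sharp there. Our estimators also use the values of $\alpha$ and $\beta$; we have not studied adaptation.

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

BONHOMME, S., JOCHMANS, K. and WEIDNER, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

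BRILLINGER, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* **21** 215–218.

BUGNI, F. A., CANAY, I. A. and KIM, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

FALK, M. and REISS, R.-D. (1992). Statistical inference for conditional curves: Poisson process approach. *Ann. Statist.* **20** 779–796.

HALL, P. and CARROLL, R. J. (1989). Variance function estimation in regression: The effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51** 3–14.

HOU, Y. and LI, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. and WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

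LEONOV, V. P. and SHIRYAEV, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4** 319–329.

MACKEY, L., SYRGKANIS, V. and ZADIK, I. (2018). Orthogonal machine learning: Power and limitations. In *Proc. 35th International Conference on Machine Learning*. arXiv:1711.00342.

MARCINKIEWICZ, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* **44** 612–618.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

NEWEY, W. K., HSIEH, F. and ROBINS, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* **72** 947–962.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

SEVERINI, T. A. and WONG, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20** 1768–1802.

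SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

SMALL, C. G. and MCLEISH, D. L. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. *Biometrika* **76** 693–703.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

WATERMAN, R. P. and LINDSAY, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83** 1–13.
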